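\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setlist[itemize]{leftmargin=*,itemsep=1pt,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Heterogeneous Multi-player Multi-armed Bandits:\\ A Short Proof That BEACON Closes the Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BEACON algorithm of Shi, Xiong, Shen and Yang attains the centralized regret rate, up to a logarithm of the number of arms, in decentralized heterogeneous multi-player multi-armed bandits (MP-MAB). We give a short, self-contained proof of this theorem, for the same algorithm and with the same per-pair gaps. The exploration regret is bounded in terms of its own square root by one application of the Cauchy--Schwarz inequality, which removes the sample thresholds and case distinctions of earlier analyses. Message lengths are controlled by a first moment, and the coordination after a batch is charged to that batch. The resulting bound is smaller than the original one term by term, and its leading constant is $288$ instead of $3727$. The problem-independent bound and the bound for general reward functions follow in a few more lines.
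\end{abstract}

\section{Introduction}\label{sec:intro}
In heterogeneous MP-MAB, $M$ players who value $K$ arms differently must find a good assignment, and they can interact only by colliding. \citet{shi2021} proved that their algorithm BEACON has regret $\tilde O(M^2K\log(T)/\Delta_{\min})$, which is the order of the centralized lower bound of \citet{kveton2015}. BEACON runs the combinatorial upper confidence bound (CUCB) rule \citep{chen2013} in batches and sends estimates through deliberate collisions. The existing analysis of each part takes some effort.
\begin{itemize}
\item For exploration, \citet{shi2021} adapt the argument of \citet{kveton2015}. It uses infinitely many events, a sample threshold for every event and matching, and a numerical optimization over two sequences. The simplest alternative we know is the reverse amortization of \citet{wang2017} for centralized CUCB. It still sets a gap-dependent threshold for each arm and distinguishes the arms that have passed it.
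\item For communication, \citet{shi2021} derive a tail bound for the length of a message. They then use the confidence bounds a second time, to show that the matchings held during communication are nearly optimal.
\end{itemize}
None of these steps is needed. The contributions of this paper are as follows.
\begin{itemize}
\item We bound the exploration regret by the usual problem-independent sum of confidence widths, taken over suboptimal steps only. The gaps enter in a single line, which bounds the numbers of such steps by the regret itself. This is an instance of the self-bounding technique (see Section~\ref{sec:related}).
\item We bound the communication regret by the exploration regret plus $\tilde O(M^2K\log T)$. This reduction uses no tail inequality and no property of the rule that selects the matchings.
\item We recover Theorems 1--3 of \citet{shi2021} at full strength. The only outside tools are the inequalities of Hoeffding, Jensen and Cauchy--Schwarz.
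\end{itemize}

\section{Problem Formulation}\label{sec:problem}
There are $K$ arms and $M\le K$ players, who know $K$ but neither $M$ nor the horizon $T$. At step $t$, player $m$ pulls an arm $s_m(t)$. We call $S=[s_1,\dots,s_M]$ a matching even if it has repeated entries, and we identify it with its set of $M$ arm-player pairs $(s_m,m)$. The letter $e$ always denotes a pair in $[K]\times[M]$.

\textbf{Outcomes and Feedback.} Pair $e$ has a utility $X_e(t)\in[0,1]$ with a fixed law of mean $\mu_e$. The matrices $X(t)$ are independent over time, while the entries of one matrix may be arbitrarily correlated. A player who is alone on her arm receives the utility of her pair, and a colliding player receives $0$. She observes only her own outcome and whether she collided.

\textbf{System Rewards.} Let $\Lambda_S\in[0,1]^M$ be the vector of expected outcomes under $S$. The expected system reward is $V_S=v(\Lambda_S)$. Until Section~\ref{sec:general} the reward is linear, that is, $v(x)=\sum_m x_m$. Put $\Delta(S)=\max_{S'}V_{S'}-V_S\in[0,M]$. There may be several optimal matchings. At least one is collision-free, since $v$ is nondecreasing and colliding players can be moved to arms of their own.

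\textbf{Regret and Gaps.} As $S(t)$ is independent of $X(t)$, the regret is
\[
R(T)=\Eb\sum_{t=1}^T\Delta(S(t)).
\]
We call $\Delta(S(t))$ the loss of step $t$. Let $\Delta^e_{\min}$ and $\Delta^e_{\max}$ be the least and greatest gap of a suboptimal collision-free matching containing $e$. Pairs that lie in no such matching are omitted from every expression involving these gaps. Finally, set
\[
\Delta_{\min}=\min_e\Delta^e_{\min},\qquad H=\sum_e\frac1{\Delta^e_{\min}},\qquad \kappa=\log_2(4K).
\]

\section{The BEACON Algorithm}\label{sec:alg}
This section restates the algorithm of \citet{shi2021}. An initialization, recalled in Appendix~\ref{app:init}, tells the players $M$, gives them distinct indices and collects one sample of every pair. Player $1$ becomes the leader and the others become followers. Each subsequent epoch consists of communication followed by one batch of exploration.

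\subsection{Batched Exploration}
The \emph{samples} of a pair are its initial sample and its outcomes during batches. Let $\hat\mu_{e,p}$ be the mean of the first $2^p$ samples of $e$. Let $\tilde\mu_{e,p}$ be this mean rounded up to a multiple of $h_p=2^{-\lceil1+p/2\rceil}$, so that\footnote{Only \eqref{eqn:round} is used below. It also holds if one of the $\lceil 1+p/2\rceil$ bits is spent on the units digit.}
\begin{equation}\label{eqn:round}
0\le\tilde\mu_{e,p}-\hat\mu_{e,p}\le h_p,\qquad \tfrac13\,2^{-p/2}\le h_p\le2^{-p/2}.
\end{equation}
Suppose that epoch $r$ starts at step $t_r$, when $e$ has $T^r_e\ge1$ samples. The \emph{counter} of $e$ is $p^r_e=\lfloor\log_2T^r_e\rfloor$. The leader forms
\[
\bar\mu^r_e=\tilde\mu_{e,p^r_e}+\sqrt{3\ln t_r/2^{p^r_e+1}}
\]
and selects a collision-free matching $S_r$ that maximizes $v(\bar\mu^r_S)$, where $\bar\mu^r_S=[\bar\mu^r_e]_{e\in S}$. The batch plays $S_r$ for $2^{p_r}$ steps, where $p_r=\min_{e\in S_r}p^r_e$. The horizon may cut the last epoch short.

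\subsection{Implicit Communication}\label{subsec:comm}
Between batches, the players hold the matching of the latest batch. Before the first batch they hold a fixed collision-free matching. One player at a time transmits, joining the receiver's arm to send a $1$ and staying on her own arm to send a $0$. There are two kinds of traffic.

\textbf{Arm statistics.} When the counter of a follower's pair $e$ first equals $p\geq 0$, she sends the leader the integer
\[
z_{e,p}=(\tilde\mu_{e,p}-\tilde\mu_{e,p-1})/h_p,\qquad\text{where }\tilde\mu_{e,-1}=0.
\]
Let $L_{e,p}$ be the number of binary digits of $|z_{e,p}|$. The sign and each digit are preceded by a continuation bit, and there are start and end signals. The message therefore takes $2L_{e,p}+4$ steps.

\textbf{Control.} Before a batch, the leader sends each follower a start signal and two arm indices, namely the follower's and her own. After the batch, she sends each follower a one-step stop signal. Followers are served in order of index, so each can infer when the batch begins and ends. The number of control steps between two batches, or before the first, is at most
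\[
(M-1)(2\lceil\log_2K\rceil+2)\le B:=2M\kappa .
\]

\section{Theoretical Analysis}\label{sec:theory}
The following is the main theorem of \citet{shi2021}. As in that paper, $\tilde O$ hides logarithms of $K$, and asymptotic statements omit additive terms of lower order in $T$. Appendix~\ref{app:linear} proves an explicit bound that holds for every $T$.

\begin{theorem}\label{thm:linear}
For linear rewards, BEACON satisfies
\[
R(T)=\tilde O\left(\sum_e\frac{M\log T}{\Delta^e_{\min}}+M^2K\log T\right)=\tilde O\left(\frac{M^2K\log T}{\Delta_{\min}}\right),
\]
where the second form applies whenever $\Delta_{\min}$ is defined.
\end{theorem}

Here is the central step. Consider the exploration steps at which the confidence bounds are valid and the matching is suboptimal. Let $G$ be their total loss, and let $N_e$ be the number of them that use $e$. Summing confidence widths gives the first inequality below, and the definition of the gaps gives the second:
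\[
G\le12\sqrt{\ln T}\sum_e\sqrt{N_e},\qquad\qquad\sum_eN_e\Delta^e_{\min}\le MG.
\]
By Cauchy--Schwarz, $G\le12\sqrt{MGH\ln T}$, so $G\le144MH\ln T$. Using $\sum_eN_e\le MT$ in place of the second inequality leads to the problem-independent bound.

\begin{theorem}\label{thm:free}
For linear rewards, BEACON satisfies $R(T)=O(M\sqrt{KT\log T})$.
\end{theorem}

\textbf{Remarks.} Table~\ref{tbl} compares the explicit bounds. The remaining terms of \citet{shi2021} exceed $66M^3K^2$, and $\kappa^2\le5K$. Hence our bound also implies their finite-time statement.

\begin{table}[htb]
\centering
\caption{Explicit Regret Bounds for BEACON with Linear Rewards}\label{tbl}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Term & \citet[Thm.~5]{shi2021} & This work (Thm.~\ref{thm:full})\\
\hline
Coefficient of $MH\ln T$ & $3727$ & $288$\\
Coefficient of $M^2K\log_2T$ & $36+4\kappa$ & $14+4\kappa$\\
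Remaining terms & $\Theta(\kappa M^3K\sqrt{\log T}+\kappa M^4K^2)$ & $13\kappa^2M^3K$\\
\hline
\end{tabular}
\end{table}

\section{Beyond Linear Reward Functions}\label{sec:general}
The algorithm of Section~\ref{sec:alg} is defined for any function $v$. The three assumptions of \citet{shi2021} can be stated together.

\begin{assumption}\label{asp}
The expected reward is $V_S=v(\Lambda_S)$, where $v$ is nondecreasing in each coordinate and $|v(x)-v(y)|\le f(\|x-y\|_\infty)$ for all $x,y$. The function $f$ is strictly increasing, with inverse $f^{-1}$.
\end{assumption}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{asp}, for $T\ge3$, BEACON satisfies
\[
R(T)\le24\ln T\sum_e\left[\frac{\Delta^e_{\min}}{(f^{-1}(\Delta^e_{\min}))^2}+\int_{\Delta^e_{\min}}^{\Delta^e_{\max}}\frac{\mathrm dx}{(f^{-1}(x))^2}\right]+O\big(\kappa M^2Kf(1)\log T\big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:general}. For this theorem we only condense the argument of \citet{chen2013} and \citet{shi2021}. We do not treat approximate oracles.

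\section{Discussions}\label{sec:diss}
The proof is shorter than its predecessors for three reasons.
\begin{itemize}
\item \textbf{No sample thresholds.} Reverse amortization subtracts a share of the gap from each confidence width. It then finds the sample size at which the difference turns negative, discards the pairs beyond that size, and sums the widths of the others. That argument could be adapted to batches. We keep only its final sum, and never need to decide when a pair has been sampled enough.
\item \textbf{One estimate for both bounds.} The original proof of Theorem~\ref{thm:free} separates small gaps from large ones and tunes the cutoff. Here Theorems~\ref{thm:linear} and~\ref{thm:free} differ only in the weights used in Cauchy--Schwarz.
\item \textbf{Communication is charged to exploration.} Holding $S_r$ for $B$ more steps costs no more than batch $r$ did, unless that batch was shorter than $B$. The number of such short batches is bounded independently of $T$. So there is no need to estimate the quality of $S_r$ again.
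\end{itemize}

\section{Related Works}\label{sec:related}
\textbf{Decentralized MP-MAB.} Sending bits by collisions is due to \citet{boursier2019}; see \citet{boursier2024} for a survey. The algorithm and the three asymptotic bounds above belong to \citet{shi2021}, and we know of no other proof of them. From their analysis we keep the division of the regret into three parts and the form of the confidence events. We also reuse, with proof, two of their observations: every batch raises a counter, and a transmitted bit destroys at most two outcomes. \citet{zhou2025} apply their differential messages in the homogeneous model.

\textbf{Combinatorial MAB.} CUCB was analyzed by \citet{chen2013}, and its tight rate for linear rewards was found by \citet{kveton2015}. The closest earlier simplification is that of \citet{wang2017}, discussed above. It concerns a centralized learner without batches or communication.

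\textbf{Self-bounding arguments.} Bounding the regret by a function of itself is a known idea \citep{gaillard2014,wei2018,zimmert2021}. \citet{zimmert2019} use it for regularized-leader algorithms in semi-bandits. For optimistic reinforcement learning, the number of suboptimal steps or episodes has been bounded by comparing a linear lower bound on their regret with a square-root upper bound, for one gap value at a time \citep{jaksch2010,khodadadian2025,zhang2026}. We apply this principle along each sample path and give every pair its own gap as a weight, which preserves the full sum $H$.

\section{Conclusion}
The guarantee that BEACON approaches the centralized regret follows from a sum of confidence widths, one weighted Cauchy--Schwarz inequality, a first-moment bound and a count of batches. This proof needs no change to the algorithm and no extra assumption, and it improves every term of the explicit bound for linear rewards.

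\appendix

\section{Initialization of BEACON}\label{app:init}
BEACON starts with the procedure of \citet{wang2020}, which builds on \citet{rosenski2016} and \citet{boursier2019}. We recall it in the form that allows $K=M$ and bound its length.

The players first acquire distinct arms, called seats, in blocks of $K+1$ steps. Seated players always pull their seats. In the first step of a block, each unseated player pulls a uniformly random arm and takes it as her seat if she does not collide. Those who remain unseated then visit all $K$ arms in order, so everyone learns whether another block is needed. Each attempt succeeds with conditional probability at least $(K-M+1)/K\ge1/M$. Hence the expected number of blocks is at most $M^2$.

During the next $2K$ steps, the player with seat $k$ waits there for $2k$ steps and then advances cyclically by one arm per step. Players with seats $k<k'$ meet exactly once, at step $k+k'$, when the first is moving and the second is waiting. A player thus learns $M$ from her total number of collisions, and her index from the number that occurred while she waited. Finally, a collision-free rotation of $K$ steps samples every pair once. The total length $\tau$ satisfies
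\begin{equation}\label{eqn:init}
\Eb\tau\le M^2(K+1)+3K\le5M^2K.
\end{equation}

\section{Proof for Theorems~\ref{thm:linear} and~\ref{thm:free}}\label{app:linear}
\begin{theorem}[\textbf{Complete version of Theorems~\ref{thm:linear} and~\ref{thm:free}}]\label{thm:full}
For linear rewards and every $T\ge1$,
\[
R(T)\le\min\left\{288MH\ln T,\ 24M\sqrt{KT\ln T}\right\}+(14+4\kappa)M^2K\log_2T+13\kappa^2M^3K.
\]
Moreover, $\Delta_{\min}\le2$ whenever it is defined, so the first form of Theorem~\ref{thm:linear} implies the second.
\end{theorem}
\begin{proof}
Since $R(T)\le MT$, we may assume from now on that $T\ge3$. Write $R(T)=R_c+R_e+R_o$ for the expected losses of communication, exploration and initialization. By \eqref{eqn:init}, $R_o\le5M^3K$. Lemmas~\ref{lem:comm} and~\ref{lem:expl} below then give the bound with last term $(35+4\kappa^2)M^3K$. This is at most $13\kappa^2M^3K$ because $\kappa\ge2$.

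For the last claim, start from a suboptimal collision-free matching. Move the players one at a time to their arms in a collision-free optimal matching, swapping with the occupant if there is one. Each move changes the reward by at most $2$, so the last suboptimal matching on the way has gap at most $2$.
\end{proof}

Whether step $t$ yields a sample of $e$ is decided before $X(t)$ is drawn. The samples of $e$, continued by fresh draws after the horizon, are therefore i.i.d.\ with mean $\mu_e$. In this way $\hat\mu_{e,p}$, $\tilde\mu_{e,p}$ and $z_{e,p}$ are defined for all $p$, whether or not the counter reaches $p$. No independence between pairs is used.

\subsection{Communication Regret}
\begin{lemma}\label{lem:comm}
$R_c\le R_e+(14+4\kappa)M^2K\log_2T+(14+4\kappa^2)M^3K$.
\end{lemma}
\begin{proof}
\textbf{Part I: Arm statistics.} The standard deviation of $\hat\mu_{e,p}$ is at most $\frac12 2^{-p/2}$. So \eqref{eqn:round} gives $\Eb|\tilde\mu_{e,p}-\mu_e|\le\frac32 2^{-p/2}$, which is also true for $p=-1$. The triangle inequality and Jensen's inequality yield
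\[
\Eb|z_{e,p}|\le3\cdot\tfrac32(1+\sqrt2)<11,\qquad \Eb L_{e,p}\le1+\log_2(1+\Eb|z_{e,p}|)<5.
\]
Each potential message thus takes at most $14$ steps in expectation. Only those with $p\le\log_2T$ can be sent, so the statistics take at most $14MK(1+\log_2T)$ steps in expectation. Each step loses at most $M$.

\textbf{Part II: Control.} A completed batch with $p_r=p$ raises some counter from $p$ to $p+1$. This happens at most once per pair, and it requires $2^{p+1}\le T$. Hence there are at most $MK$ completed batches of each length, and at most $MK\log_2T$ in all.

A completed batch $r$ is followed by at most $B$ control steps. Each of them plays $S_r$, except that two players may collide. Together they lose at most
\[
B\big(2+\Delta(S_r)\big)\le2B+2^{p_r}\Delta(S_r)+BM\,\one\{2^{p_r}<B\}.
\]
The middle term is the loss of batch $r$. Sum over the completed batches, and add $BM$ for the control steps before the first batch. The expected control loss is then at most
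\[
2BMK\log_2T+R_e+BM^2K\big(\lceil\log_2B\rceil+1\big).
\]
Since $B=2M\kappa\le4K^2$, we have $\lceil\log_2B\rceil+1\le2\kappa$. Adding Part I finishes the proof.
\end{proof}

\subsection{Exploration Regret}
\begin{lemma}\label{lem:expl}
$R_e\le\min\{144MH\ln T,\ 12M\sqrt{KT\ln T}\}+8M^2K$.
\end{lemma}
\begin{proof}
\textbf{Step I: Confidence bounds.} For each fixed integer $t\ge2$, let $\Ec_t$ be the event that
\[
|\hat\mu_{e,p}-\mu_e|\le\sqrt{3\ln t/2^{p+1}}\qquad\text{for all $e$ and all $p\geq 0$ with $2^p\le t$}.
\]
By Hoeffding's inequality, each of these conditions fails with probability at most $2t^{-3}$. Call epoch $r$ \emph{nice} if $\Ec_{t_r}$ holds. At most one epoch starts at step $t$, and its batch has length at most $t$. So the expected number of exploration steps in epochs that are not nice is at most
\begin{equation}\label{eqn:bad}
\sum_{t\ge2}t\,\Pb(\Ec_t^c)\le2MK\sum_{p\ge0}\sum_{t\ge2^p}t^{-2}\le2MK\sum_{p\ge0}2^{1-p}=8MK.
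\end{equation}
These steps contribute at most $8M^2K$ to $R_e$. In a nice epoch, \eqref{eqn:round} and $\ln T\geq 1$ give, for every $e$,
\begin{equation}\label{eqn:width}
0\le\bar\mu^r_e-\mu_e\le\big(\sqrt{6\ln T}+1\big)2^{-p^r_e/2}\le\sqrt{12\ln T/2^{p^r_e}}.
\end{equation}

\textbf{Step II: Summing the widths.} Let $S^*$ be optimal and collision-free. In a nice epoch we have $V_{S^*}\le v(\bar\mu^r_{S^*})\le v(\bar\mu^r_{S_r})$, and therefore
\begin{equation}\label{eqn:opt}
\Delta(S_r)\le\sum_{e\in S_r}(\bar\mu^r_e-\mu_e).
\end{equation}
Call an exploration step $t\le T$ \emph{costly} if its epoch is nice and its matching is suboptimal. Let $G$ be the total loss of the costly steps, and let $N_e$ be the number of costly steps that use $e$. If the $j$-th costly step using $e$ lies in epoch $r$, then
\[
j\le T^r_e+2^{p_r}\le3\cdot2^{p^r_e},
\]
so $\bar\mu^r_e-\mu_e\le6\sqrt{(\ln T)/j}$ by \eqref{eqn:width}. Summing \eqref{eqn:opt} over the costly steps gives
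\begin{equation}\label{eqn:sum}
G\le\sum_e\sum_{j=1}^{N_e}6\sqrt{\frac{\ln T}{j}}\le12\sqrt{\ln T}\sum_e\sqrt{N_e}.
\end{equation}

\textbf{Step III: Self-bounding.} The loss of a costly step is at least $\Delta^e_{\min}$ for each of its $M$ pairs $e$. Hence $\sum_eN_e\Delta^e_{\min}\le MG$. By \eqref{eqn:sum} and Cauchy--Schwarz,
\[
G^2\le144\ln T\left(\sum_e\frac1{\Delta^e_{\min}}\right)\left(\sum_eN_e\Delta^e_{\min}\right)\le144MH\ln T\cdot G.
\]
Thus $G\le144MH\ln T$. Since $\sum_e\sqrt{N_e}\le\sqrt{MK\cdot MT}$, inequality \eqref{eqn:sum} also gives $G\le12M\sqrt{KT\ln T}$. Both bounds hold on every sample path, and $R_e\le\Eb G+8M^2K$.
\end{proof}

\section{Proof for Theorem~\ref{thm:general}}\label{app:general}
\begin{proof}
The step counts in the proof of Lemma~\ref{lem:comm} do not depend on $v$, and neither do \eqref{eqn:init}, \eqref{eqn:bad} and \eqref{eqn:width}. So the expected number of steps outside the batches of nice epochs is at most
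\[
5M^2K+14MK(1+\log_2T)+B(1+MK\log_2T)+8MK=O(\kappa M^2K\log T).
\]
Each of these steps loses at most $f(1)$.

In a nice epoch, \eqref{eqn:width} and Assumption~\ref{asp} give
\[
V_{S^*}\le v(\bar\mu^r_{S^*})\le v(\bar\mu^r_{S_r})\le V_{S_r}+f\left(\sqrt{12\ln T/2^{p_r}}\right).
\]
Hence $\Delta(S_r)\ge x$ implies $2^{p_r}\le12\ln T/(f^{-1}(x))^2$. Assign each nice epoch to one pair $e\in S_r$ with $p^r_e=p_r$. Let $n_e(x)$ be the number of exploration steps with loss at least $x$ in the epochs assigned to $e$. Each such batch, once completed, raises the counter of $e$. Their scheduled lengths are therefore distinct powers of two, and
\[
n_e(x)\le24\ln T/(f^{-1}(x))^2\qquad\text{for }\Delta^e_{\min}\le x\le\Delta^e_{\max}.
\]
The function $n_e$ is constant on $(0,\Delta^e_{\min}]$ and vanishes beyond $\Delta^e_{\max}$. The exploration loss of the epochs assigned to $e$ equals $\int_0^\infty n_e(x)\,\mathrm dx$. Integrating and summing over $e$ proves the theorem.
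\end{proof}

\end{document}
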